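# Learning Terminating Game-Theoretic Golog Programs without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the convergence theorem for the adaptive multi-agent programming language AGTGolog from finite horizons to programs with unbounded loops and recursion. We assume that the program terminates with probability 1 under all policies and that its total absolute reward has a uniformly bounded second moment. We give a self-play algorithm whose values and policies converge with probability 1, at every reachable point of the program, to the game value and the lexicographically preferred equilibrium. It needs no horizon, learning rates, tie-breaking tolerance, or exploration hypothesis. Suppose that the domain has $D$ parameters, rewards lie in $[-1,1]$, calls are nested at most $d$ deep ($2\le d\le\infty$), and the current call always returns within $K$ expected steps. We show that the worst-case number of runs needed for expected Nash gap $\varepsilon\ll K$ is then $DK^2\min\{d,K\}/\varepsilon^2$, up to logarithmic factors. Finally, termination cannot be dropped: there is a recursive program with one unknown probability on which no algorithm converges to equilibrium. Our bounds count runs, not computation.

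## 1 Introduction

High-level programming languages let a designer fix part of an agent's behavior and leave the rest to optimization. In DTGolog [4], the open choices are resolved by decision-theoretic planning. GTGolog does the same for two competing agents by computing a Nash equilibrium. Both require the rewards and transition probabilities as input.

Finzi and Lukasiewicz [8] introduced AGTGolog, where these data are unknown. Their main result [8, Theorem 21] states that the values and policies of a hierarchical form of Q-learning converge with probability 1 to those of the GTGolog interpreter. It assumes a finite horizon, infinitely many executions of every subprogram in every abstract state, Robbins–Monro learning rates, and a tolerance that is small enough for the unknown domain. It gives no rate. Beck and Lakemeyer [3] develop the single-agent case further, restricting the updates to the choice points of the program.

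The horizon is a substantial restriction, because Golog has loops and recursive procedures.

**Example 1 (Nested Crates)** Two agents compete in unpacking a crate, which may contain two further crates:

> **proc** *unpack*
> **choice**($\boldsymbol a$: *cut* | *pry*) ∥ **choice**($\boldsymbol o$: *grab* | *wait*);
> **if** *twoCratesInside* **then** [*unpack*; *unpack*]
> **end**.

Suppose that two crates are found with probability $(1-1/k)/2$, where $k>1$. The number of calls is then unbounded, with mean $k$ and variance $k^3-k$. How much is lost by cutting the program at a given horizon depends on the very probability that is to be learned.

Much is now known about learning finite games. With $S$ states, $A$ and $B$ actions, and horizon $H$, an $\varepsilon$-equilibrium can be learned from $\tilde O(H^3SAB/\varepsilon^2)$ runs [15] or from $\tilde O(H^5S(A+B)/\varepsilon^2)$ runs [13]. See also [12] for finite concurrent stochastic games. For one agent, there are bounds that depend only logarithmically on the horizon [21], including variance-dependent bounds for general model classes [19]. They assume a horizon and a sure bound on the total reward, and Example 1 has neither.

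The closest work on recursion is that of Hahn et al. [11] on the recursive Markov decision processes (MDPs) of [7]. For one agent, they prove that a recursive form of Q-learning converges in terminating single-exit models and in deterministic multi-exit models. They also give a PAC result when termination is robust to perturbations of the probabilities. A Golog procedure can return in many world states, so it corresponds to the stochastic multi-exit case. To our knowledge, the optimal sample complexity of recursive models was not known even for one agent.

We prove the following.

- **Convergence without a horizon (Theorem 7).** The conclusion of [8, Theorem 21] holds, for a new algorithm, at all reachable points of every program that terminates under all policies and whose total absolute reward has a uniformly bounded second moment. The hypotheses on exploration, learning rates, and tolerance are not needed. We also repair the equilibrium selection of [8], which fails in some degenerate games (Example 3).
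- **The optimal rate (Theorem 9).** In the setting of the abstract, the worst-case expected Nash gap after $n$ runs is $K\min\{1,\sqrt{D\min\{d,K\}/n}\}$, up to logarithmic factors. The algorithm attains this without knowing $K$ or $d$. So unrestricted recursion costs a factor $K$ more runs than constant nesting depth.
- **Termination cannot be dropped (Theorem 10).** There is a recursive program with total reward in $\{0,1\}$ on which every algorithm keeps a Nash gap of at least $1/3$, for almost every value of its one unknown probability.

As in the algorithm of [8], the learner selects the actions of both agents during training. Unlike that algorithm, ours is model-based, and its planning steps may take exponential time. We do not improve the above bounds for finite-horizon tabular games.

Several ingredients come from earlier work. Separating a known from an unknown region goes back to [14], and exploration weights of order $1/N$ to [18]. A second-moment change of measure is used in [19]. Truncation at a quantile is the idea of the trimmed mean [16], and selecting a solution of a linear program by perturbing its objective is classical [17].

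Section 2 fixes notation, and Section 3 gives a semantics to programs without a horizon. Section 4 describes the algorithm. Sections 5 and 6 state the convergence and optimality results, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

This section reviews matrix games, describes the executions of a program as a tree, and lists the probabilistic tools that we use.

### 2.1 Matrix Games

In a zero-sum matrix game $Q$, the agent $\boldsymbol a$ picks a row and maximizes, while the opponent $\boldsymbol o$ picks a column and minimizes. The value is denoted by $\mathrm{val}(Q)$. Rows and columns are ordered. Following [8], $\mathit{prefNash}(Q)$ consists of the lexicographically greatest optimal mixed strategy of each agent. If one agent has a single action, this selects the first optimal action of the other. So it includes the functions *prefArgmax* and *prefArgmin* of [8].

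### 2.2 Execution Trees

An *execution tree* is a finitely branching, possibly infinite tree whose root $x_0$ is not a leaf. The depth of a node $x$ is denoted by $|x|$. Inner nodes are of two kinds.

- At a *choice node* $x$, the agents simultaneously pick actions $a$ and $o$ from finite ordered sets, and execution moves to the child $x_{ao}$.
- An *action node* has a *class* $j\in\{1,\dots,M\}$, where $M\ge1$, and $b_j$ children. Agent $\boldsymbol a$ receives the reward $r_j\in\mathbb R$ from $\boldsymbol o$, and the child is drawn from a distribution $P_j$ on $\{1,\dots,b_j\}$.

Choice nodes are given the class $0$, with $r_0=0$ and, by convention, $b_0=1$. The *number of parameters* is $D=\sum_{j=0}^M b_j\ge2$. The learner knows the tree and the classes, but not the $r_j$ or $P_j$. In each run, it observes the nodes visited and the rewards received.

An AGTGolog program unfolds into such a tree as follows.

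1. A deterministic action is an action node with one child. Its class is the action together with the current cell of its reward partition.
2. A stochastic action is an action node with reward $0$, whose children execute its deterministic components. Its class is the action together with the current cells of its probability partitions.
3. Each nondeterministic construct is a choice node. Tests, conditions, and procedure calls are choice nodes with one child.
4. The end of the program, a failed test, and a non-executable action are leaves. If a horizon is imposed, so is its exhaustion.

A random choice among finitely many initial states is one more action node at the root. Apart from this node, $D$ depends only on the partitions in the domain theory. It does not depend on the program or on the number of situations that the program visits.

A *policy pair* $\pi=(\mu,\nu)$ assigns a mixed action for each agent to every choice node. It induces a law $\mathbb P_\pi$ on *runs* $x_0,x_1,\dots$, with expectation $\mathbb E_\pi$. Let $T$ be the number of inner nodes of the run, and let $Z$ be the sum of the absolute values of its rewards.

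Let $pr(x)$ be the product of the outcome probabilities on the path to $x$. The node $x$ is *reachable* iff $pr(x)>0$. A pair *steers to* $x$ iff it makes the choices on this path with certainty. It then visits $x$ with probability $pr(x)$.

We write $J_x(\pi)$ for the expected total reward from $x$ on, and $J=J_{x_0}$. The *Nash gap* is
$$\mathrm{gap}(\mu,\nu)=\sup_{\mu'}J(\mu',\nu)-\inf_{\nu'}J(\mu,\nu').$$

### 2.3 Relative Entropy

If $\hat P$ is the empirical distribution of $N$ independent samples from a distribution $P$ on $b$ points, then [6, Theorem 11.2.1]
$$\Pr[\,N\cdot \mathrm{KL}(\hat P\|P)>u\,]\le (N+1)^b e^{-u}.\tag{1}$$
For any distributions $\hat P,P$ and any function $f$ on a finite set, we have the standard inequalities
$$\sum_y\Big(\sqrt{\hat P(y)}-\sqrt{P(y)}\Big)^2\le \mathrm{KL}(\hat P\|P),\qquad \mathbb E_{\hat P}f\le \mathrm{KL}(\hat P\|P)+\ln \mathbb E_Pe^f.\tag{2}$$
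We also use the chain rule for $\mathrm{KL}$, and Pinsker's inequality, which bounds the total variation distance by $\sqrt{\mathrm{KL}/2}$.

## 3 AGTGolog without a Horizon

We now define the values and policies to be learned. A program is *terminating* iff $\mathbb P_\pi(T<\infty)=1$ for every $\pi$. Its expected running time may be infinite. Let
$$\rho(t)=\sup_\pi\mathbb P_\pi(T>t),\qquad \tau=\sup_\pi\big(\mathbb E_\pi Z^2\big)^{1/2}.$$

**Proposition 2** *Let the program be terminating with $\tau<\infty$. Then $\rho(t)\to0$. At every reachable node $x$, the value $v(x)=\sup_\mu\inf_\nu J_x=\inf_\nu\sup_\mu J_x$ exists. It equals $0$ at a leaf, $r_j$ plus the expected value of the child at an action node of class $j$, and $\mathrm{val}(Q_x)$ at a choice node, where $Q_x=(v(x_{ao}))_{a,o}$. The pair $\pi^*$ given by $\pi^*(x)=\mathit{prefNash}(Q_x)$ has Nash gap $0$.*

Suppose that a horizon $h$ is imposed and that the recursion of the GTGolog interpreter ends. Then the tree is finite, and the hypotheses hold with $\tau\le h\max_j|r_j|$. In this case, $v$ and $\pi^*$ are the expected utility and the policy in [8, Theorem 21].

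## 4 Learning Optimal Policies

We give the outer loop first, then the selection of equilibria, and finally the construction of an estimate from data.

### 4.1 Learning Algorithm

Informally, the algorithm trusts a finite part of the tree, and it directs each run to where its uncertainty is greatest. Its only parameter is a confidence level.

> **Algorithm 1** *Learn*$(\delta)$
>
> **Require:** an execution tree and $\delta\in(0,1)$.
>
> **for** $n=1,2,\dots$ **do**
> 1. From the first $n-1$ runs, build the estimate $\mathcal E_n$ and its uncertainty $\eta_n$ (Section 4.3).
> 2. Execute a policy pair that attains $\eta_n$ in (4), until the run ends.
> 3. Let $m(n)$ minimize $\eta_m$ over $n/2<m\le n$, and set $\eta_n^*=\eta_{m(n)}$.
> 4. Output the values $v_n$ and the policy pair $\pi_n$ of $\mathcal E_{m(n)}$.

### 4.2 Selection Functions

The function *prefNash* is discontinuous, so it cannot simply be applied to an estimated matrix. In [8], entries within $\varepsilon$ of each other are averaged first. However, degeneracy need not come from equal entries.

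**Example 3** Let $Q$ have the rows $(3,4)$, $(6,1)$, and $(0,7)$. Its value is $7/2$, and the preferred row strategy is $(5/6,1/6,0)$. Obtain $Q_n$ by subtracting $1/n$ from the first row. This row is now strictly dominated by the average of the other two, so every optimal strategy gives it probability $0$. For $\varepsilon<1/2$, no entries are averaged. Hence [8, Proposition 20(b)] does not hold as stated.

We instead use positive weights $\lambda=(\lambda_1,\lambda_2,\dots)$. Let $\mathit{select}(Q,\lambda)$ be any mixed row strategy $\mu$ that maximizes
$$\min_o(\mu^\top Q)_o+\sum_i\lambda_i\mu_i .$$
This is a linear program. The opponent uses $\mathit{select}(-Q^\top,\lambda)$.

### 4.3 Updating Step

The estimate $\mathcal E_m$ is built in three steps. Let $N_j$ be the number of visits to nodes of class $j$ in the first $m-1$ runs. If $j\ge1$ and $N_j\ge1$, then $r_j$ is known, and $\hat P_j$ is the empirical outcome distribution. If $N_j=0$, then $\hat P_j$ is arbitrary. Hats on $\mathbb P$, $\mathbb E$, and $pr$ refer to these distributions.

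**Uncertainty.** Each inner node of class $j$ gets the weight
$$w_j=\frac{10\,b_j\ln\big(Dm(N_j+1)/\delta\big)}{N_j},\qquad w_j=\infty\ \text{ if } N_j=0.\tag{3}$$
An inner node $x$ is *trusted* iff the weights on the path to $x$, including $x$, sum to less than $1$. There are finitely many trusted nodes, and their rewards are known.

The *stopped run* is the run up to its first node that is not trusted. Let $F$ be the event that this node is not a leaf. Let $U$ be the minimum of $1$ and the total weight of the run. Then $U$ is a function of the stopped run, and $U=1$ on $F$. The *uncertainty* of the estimate is
$$\eta=\max_\pi\hat{\mathbb E}_\pi U\in(0,1].\tag{4}$$

**Reward budget.** Let $Z'$ be the sum of the absolute rewards at the trusted nodes of the run. It takes finitely many values. Let $B\ge0$ be the least number such that
$$\max_\pi\hat{\mathbb P}_\pi(Z'>B)\le4\eta.\tag{5}$$
A node $x$ keeps its reward iff it is trusted and the absolute rewards on the path to $x$, including $x$, sum to at most $B$. All other rewards are replaced by $0$. These rewards and the $\hat P_j$ define the *estimated game*, with payoffs $\hat J_x$ and values $\hat v(x)$.

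**Policies.** At a choice node $x$, the pair $\hat\pi=(\hat\mu,\hat\nu)$ is obtained by applying *select* to $(\hat v(x_{ao}))_{a,o}$ with the weights
$$\lambda_i(x)=\frac{\omega^{1/i}\sqrt\eta}{(1+|x|)^2},\qquad \omega=2+\ln(1/\eta).\tag{6}$$

The values and policies of the estimate are $\hat v$ and $\hat\pi$. They, and the maxima in (4) and (5), are computed by backward induction over the trusted nodes. At all other nodes, $\hat v=0$ and $\hat\pi$ takes the first actions.

## 5 Convergence Result

Three propositions prepare the main theorem. In the first two, the program is terminating with $\tau<\infty$. An estimate is *accurate* iff $\mathrm{KL}(\hat P_j\|P_j)\le w_j/2$ for all $j\ge1$ with $N_j\ge1$.

The first proposition says that the errors of an accurate estimate are controlled by its uncertainty, whatever the length of the runs.

**Proposition 4** *Every accurate estimate satisfies the following.*

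*(a) $\hat{\mathbb E}_\pi U\le4\,\mathbb E_\pi U$ for all $\pi$.*

*(b) $|\hat v(x_0)-v(x_0)|\le7\tau\sqrt\eta$ and $\mathrm{gap}(\hat\pi)\le(14\tau+4\omega)\sqrt\eta$.*

*(c) If $pr(x)\ge4\sqrt\eta$, then $|\hat v(x)-v(x)|\le18\tau\sqrt\eta/pr(x)^2$.*

The second says that exploration drives the uncertainty to zero. Let $t_n$ be the least integer $t\ge1$ with $\rho(t)\le\delta/(3n^3)$, and let
$$\ell_n=\ln(2Dnt_n/\delta).$$

**Proposition 5** *(a) For each $n$, with probability at least $1-\delta/n^2$, the estimate $\mathcal E_{m(n)}$ is accurate and $\eta_n^*\le656\,D\ell_n^2/n$.*

*(b) With probability 1, the estimate $\mathcal E_{m(n)}$ is accurate for all large $n$, and $\eta^*_n\to0$.*

The third says that *select* recovers the preferred strategy of any matrix game, at the rate at which the matrix is estimated.

**Proposition 6** *Let $Q$ be a matrix with $k$ rows and preferred row strategy $\mu^*$. Let $e_n$ be the largest absolute entry of $Q_n-Q$. Set $\lambda_{n,0}=1$, and suppose that $\lambda_{n,i}/\lambda_{n,i-1}\to0$ for $1\le i\le k$ and $e_n/\lambda_{n,k}\to0$. Then $\|\mathit{select}(Q_n,\lambda_n)-\mu^*\|=O(e_n)$.*

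Together they give the main theorem.

**Theorem 7** *Let the program be terminating with $\tau<\infty$. Let $v_n$ and $\pi_n$ be the outputs of Learn$(\delta)$.*

*(a) With probability 1, we have $v_n(x)\to v(x)$ at every reachable node, $\pi_n(x)\to\pi^*(x)$ at every reachable choice node, and $\mathrm{gap}(\pi_n)\to0$.*

*(b) There is an absolute constant $C$ such that, for each $n$, with probability at least $1-\delta/n^2$,*
$$|v_n(x_0)-v(x_0)|+\mathrm{gap}(\pi_n)\le C\,(\tau+\ell_n)\,\ell_n\sqrt{D/n}.$$

*(c) Suppose also that $\sup_\pi\mathbb E_\pi T^\gamma<\infty$ for some $\gamma>0$. Then, with probability 1, the errors of $v_n(x)$ and $\pi_n(x)$ in (a) are $O(\log n/\sqrt n)$. The constants here depend on $x$, the program, the domain, and $\delta$.*

All three parts apply to finite trees, and hence to the finite-horizon programs of [8].

## 6 Optimality Results

We next determine the cost of recursion, and then show that termination cannot be dropped.

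The *height* $ht(x)$ of an inner node is the number of open procedure calls at $x$, counting the main program. A call is a step of the caller. So the root has height $1$, and the height grows by at most $1$ in each step. Leaves have height $0$.

For $d\le\infty$, a program is *$(K,d)$-bounded* iff

- all rewards lie in $[-1,1]$ and all heights are at most $d$; and
- from every reachable inner node $x$ and under every policy pair, the expected number of steps until the height falls below $ht(x)$ is at most $K$.

The stack discipline turns this first-moment bound into a second-moment bound. Running times of recursive programs without choices were analyzed in [5].

**Proposition 8** *A $(K,d)$-bounded program satisfies $\mathbb E_\pi T\le K$ and $\mathbb E_\pi T^2\le2K^2\min\{d,K\}$ for all $\pi$. If a program has finitely many world states and ground program points, rewards in $[-1,1]$, and $\sup_\pi\mathbb E_\pi T<\infty$, then it is $(K,\infty)$-bounded for some finite $K$.*

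In particular, Theorem 7 covers every finite multi-exit recursive MDP or game whose expected running time is bounded over all policies. Nothing is assumed about perturbed probabilities. The resulting rate is optimal up to logarithmic factors.

**Theorem 9** *There are absolute constants $c,C>0$ with the following property. Let $K\ge20$, $2\le d\le\infty$, $D\ge18$, and $n\ge1$, and put*
$$\Gamma=K\min\Big\{1,\sqrt{D\min\{d,K\}/n}\Big\}.$$

*(a) On every $(K,d)$-bounded program with at most $D$ parameters, Learn$(1/2)$ satisfies $\mathbb E\,\mathrm{gap}(\pi_n)\le C\,\Gamma\ln^2(DKn)$.*

*(b) For every algorithm that uses $n$ runs, there is such a program, together with a domain, on which the expected gap of the output is at least $c\,\Gamma$. This holds even if the opponent has no choices.*

Without termination, it is known that uniform sample bounds can fail already for finite MDPs [1, 20]. With recursion and an opponent, convergence itself fails. The proof combines the replay of a stack from [7] with the competition between rare events from [9, 10].

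**Theorem 10** *There is a recursive program with finitely many world states, total reward in $\{0,1\}$, and one unknown probability $\theta\in(1/2,1)$, with the following properties.*

*(a) For every $\theta$, there are policy pairs with arbitrarily small Nash gap.*

*(b) Consider any algorithm that may abort runs and that produces each of its outputs after finitely many steps. For Lebesgue-almost every $\theta$, with probability 1, all its outputs have Nash gap at least $1/3$.*

## 7 Conclusion

We have shown that AGTGolog programs can be learned without a horizon, provided that they terminate under all policies and their total absolute reward has a uniformly bounded second moment. The learned policy converges to the preferred equilibrium, also in degenerate games. For $(K,d)$-bounded programs, the number of runs is optimal in the worst case up to logarithmic factors.

It remains open whether the same rate can be reached with efficient planning for natural classes of recursive programs. Another question is whether a moment of order less than two suffices for convergence to the preferred equilibrium.

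## Appendix A: Proofs

**Proof of Proposition 2.** The policy pairs form a compact product of simplices. The functions $\pi\mapsto\mathbb P_\pi(T>t)$ are continuous and decrease to $0$ pointwise. By Dini's theorem, $\rho(t)\to0$.

Let $J^t_x$ count only the rewards at depths less than $t$. Steering to $x$ and using the Cauchy–Schwarz inequality gives
$$pr(x)\,|J_x(\pi)-J_x^t(\pi)|\le\sup_{\pi'}\mathbb E_{\pi'}[Z\,\mathbf 1_{T>t}]\le\tau\sqrt{\rho(t)}.$$
So $J_x^t\to J_x$ uniformly in $\pi$ at every reachable $x$. The finite games $J^t_x$ have values that satisfy the stated recursion. Both the existence of the value and the recursion pass to the limit.

Write $\pi^*=(\mu^*,\nu^*)$. For every $\nu$, the recursion yields
$$v(x_0)\le J^t(\mu^*,\nu)+\mathbb E_{\mu^*,\nu}[v(x_t)\mathbf 1_{T>t}].$$
Now $|v(x)|$ is at most the supremum of the expected absolute reward from $x$ on, and policies can be chosen separately below each node of depth $t$. So the last term is at most $\sup_\pi\mathbb E_\pi[Z\mathbf 1_{T>t}]$, which tends to $0$. Hence $J(\mu^*,\nu)\ge v(x_0)$. The argument for $\nu^*$ is symmetric. □

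**Proof of Proposition 4.** (a) Fix $\pi$. Let $\hat q$ and $q$ be the laws of the stopped run under $\hat{\mathbb P}_\pi$ and $\mathbb P_\pi$. The weights of the trusted nodes of a run sum to at most $U$. So the chain rule and accuracy give
$$\mathrm{KL}(\hat q\|q)\le\tfrac12\hat{\mathbb E}_\pi U\le\eta .$$
By (2) and $e^U\le1+(e-1)U$, we get $\hat{\mathbb E}_\pi U\le\frac12\hat{\mathbb E}_\pi U+(e-1)\mathbb E_\pi U$. This proves (a).

(b) Put $\Delta=\sqrt{\hat q}-\sqrt q$. Then $\|\Delta\|_2\le\sqrt\eta$ by (2), and $\hat q-q=2\sqrt q\,\Delta+\Delta^2$. For every event $G$ and function $f$ of the stopped run, the triangle and Cauchy–Schwarz inequalities give
$$\Big|\sqrt{\hat{\mathbb P}_\pi(G)}-\sqrt{\mathbb P_\pi(G)}\Big|\le\sqrt\eta,\tag{7}$$
$$|\hat{\mathbb E}_\pi f-\mathbb E_\pi f|\le2\sqrt{\eta\,\mathbb E_\pi f^2}+\eta\max|f|.\tag{8}$$
We have $\hat{\mathbb P}_\pi(F)\le\hat{\mathbb E}_\pi U\le\eta$. Hence (5) and (7) imply, for all $\pi$,
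$$\mathbb P_\pi(F)\le4\eta,\qquad\mathbb P_\pi(Z'>B)\le9\eta.\tag{9}$$

If $B>0$, then by minimality some $\pi'$ has $\hat{\mathbb P}_{\pi'}(Z'\ge B)>4\eta$. By (7), $\mathbb P_{\pi'}(Z'\ge B)>\eta$. Since $Z'\le Z$, it follows that
$$B\sqrt\eta\le\tau.\tag{10}$$
This also holds if $B=0$.

For a node $x$, let $R_x$ be the reward that the run collects in the subtree rooted at $x$. Let $\hat R_x$ be the same quantity with the rewards of the estimated game. Then $\hat R_x$ is a function of the stopped run, and
$$|\hat R_x|\le\min\{B,Z\},\qquad|R_x-\hat R_x|\le Z\,\mathbf 1_{F\cup\{Z'>B\}}.$$
Using (8), (9), and (10), we obtain
$$|\hat{\mathbb E}_\pi\hat R_x-\mathbb E_\pi R_x|\le2\tau\sqrt\eta+B\eta+\tau\sqrt{13\eta}\le7\tau\sqrt\eta.\tag{11}$$
For $x=x_0$, this says that $|\hat J(\pi)-J(\pi)|\le7\tau\sqrt\eta$ for all $\pi$. The bound on the value follows.

At a choice node $x$, the term $\sum_i\lambda_i(x)\mu_i$ lies in $[0,\lambda_1(x)]$. So $\hat\mu(x)$ guarantees $\hat v(x)-\lambda_1(x)$ in the estimated matrix game at $x$. Along any run, the $\lambda_1(x)$ sum to at most $2\omega\sqrt\eta$. Telescoping gives $\hat J(\hat\mu,\nu)\ge\hat v(x_0)-2\omega\sqrt\eta$ for all $\nu$, and symmetrically for $\hat\nu$. Thus $\hat\pi$ has gap at most $4\omega\sqrt\eta$ in the estimated game. Passing to the true game adds at most $14\tau\sqrt\eta$.

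(c) Let $\pi$ steer to $x$ and be arbitrary from $x$ on. Write $p=pr(x)$ and $\hat p=\widehat{pr}(x)$. The hypothesis gives $\eta\le1/16$ and so $p>4\eta$. By (9), all inner nodes on the path to $x$ are therefore trusted.

Hence visiting $x$ is an event of the stopped run, and (7) gives $|\hat p-p|\le2\sqrt\eta\le p/2$. By (11), we have $|\hat p\hat J_x(\pi)-pJ_x(\pi)|\le7\tau\sqrt\eta$. Moreover, $|J_x(\pi)|\le\tau/p$. So
$$\hat p\,|\hat J_x(\pi)-J_x(\pi)|\le7\tau\sqrt\eta+2\tau\sqrt\eta/p\le9\tau\sqrt\eta/p.$$
Dividing by $\hat p\ge p/2$ gives a bound that is uniform in the policies from $x$ on. It therefore holds for the values. □

**Proof of Proposition 5.** Let $U_m$ be the value that the function $U$ of $\mathcal E_m$ takes on the $m$-th run. Let $\bar U_m$ be its conditional expectation given the earlier runs. For fixed $n$, we consider three events, each of which fails with probability at most $\delta/(3n^2)$.

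*Event 1: all $\mathcal E_m$ with $m>n/2$ are accurate.* We may assume that the successive outcomes of class $j$ are read from an i.i.d. sequence with law $P_j$. Let $m_0$ be the least integer above $n/2$, and let $\Lambda_N=\ln(Dm_0(N+1)/\delta)$. By (1), the first $N$ outcomes violate $N\cdot\mathrm{KL}\le5b_j\Lambda_N$ with probability at most $e^{-4\Lambda_N}$. The sum over all $j$ and $N\ge1$ is at most
$$\frac{\delta}{D^3m_0^4}\sum_{N\ge1}(N+1)^{-4}\le\frac{\delta}{3n^2}.$$
The weights (3) increase with $m$ for fixed $N_j$, so this covers all $m\ge m_0$.

*Event 2: $\sum_{m\le n}\bar U_m\le2\sum_{m\le n}U_m+2\ln(3n^2/\delta)$.* Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{m\le n}(\bar U_m/2-U_m)$ is a supermartingale. Markov's inequality gives the claim.

*Event 3: each of the first $n$ runs has $T\le t_n$.* This follows from the definition of $t_n$ and a union bound.

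On Event 1, Proposition 4(a) gives $\eta_m\le4\bar U_m$ for $n/2<m\le n$. There are at least $n/2$ such $m$. So on Events 1 and 2,
$$\eta_n^*\le\frac{16}{n}\Big(\sum_{m\le n}U_m+\ln(3n^2/\delta)\Big).\tag{12}$$

(a) On Event 3, the logarithm in (3) is at most $2\ell_n$ for all $m\le n$. Let $N_{m,j}$ and $k_{m,j}$ be the numbers of visits to class $j$ before and during run $m$. Then
$$U_m\le20\ell_n\sum_{j:\,k_{m,j}>0}b_j\min\{1,k_{m,j}/N_{m,j}\}.$$
Fix $j$ and sum these minima over $m$. The first run that visits class $j$ contributes $1$. For later runs, $\min\{1,y\}\le2\ln(1+y)$ gives a telescoping sum. The total is at most $1+2\ln(nt_n)\le2\ell_n$.

Hence $\sum_{m\le n}U_m\le40D\ell_n^2$. Also $\ln(3n^2/\delta)\le2\ell_n\le D\ell_n^2$. Now (12) gives (a).

(b) By the Borel–Cantelli lemma, with probability 1, Events 1 and 2 hold for all large $n$. By (12), it suffices to show that $\frac1n\sum_{m\le n}U_m\to0$ with probability 1.

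At most $D\lceil\sqrt n\rceil$ runs visit a class $j$ with $N_{m,j}<\sqrt n$. The weight (3) decreases in $N_j$. So in all other runs $m\le n$, every visited node has weight at most
$$\epsilon_n=10D\ln\big(Dn(\sqrt n+1)/\delta\big)/\sqrt n,$$
which tends to $0$. Let $T_m$ be the length of run $m$. For every integer $t$,
$$\sum_{m\le n}U_m\le D\lceil\sqrt n\rceil+nt\epsilon_n+\#\{m\le n:T_m>t\}.$$
By the strong law for bounded martingale differences, $\limsup_n\frac1n\sum_{m\le n}U_m\le\rho(t)$ with probability 1. Finally, $\rho(t)\to0$ by Proposition 2. □

**Proof of Proposition 6.** For a matrix $Q'$, let
$$E(Q')=\{(y,\mu):\ \mu\text{ is a probability vector and }y\le(\mu^\top Q')_o\text{ for all }o\}.$$
The lexicographically greatest point of $E(Q)$ is $z^*=(\mathrm{val}(Q),\mu^*)$. Let $\mu_n=\mathit{select}(Q_n,\lambda_n)$ and $y_n=\min_o(\mu_n^\top Q_n)_o$. Then $z_n=(y_n,\mu_n)$ maximizes $y+\sum_i\lambda_{n,i}\mu_i$ over $E(Q_n)$.

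Group the indices $n$ by the sets of tight constraints
$$I=\{i:\mu_{n,i}=0\},\qquad I'=\{o:y_n=(\mu_n^\top Q_n)_o\}.$$
There are finitely many groups, so it suffices to treat one infinite group. Define the cone
$$\mathcal C=\Big\{(g_0,g):\ \sum_{i\ge1}g_i=0,\ \ g_i\ge0\ (i\in I),\ \ g_0\le(g^\top Q)_o\ (o\in I')\Big\}.$$

We claim that no vector of $\mathcal C$ has a positive first nonzero coordinate. Suppose that $(g_0,g)$ has one, at position $i\ge0$. The direction $(g_0-e_n\|g\|_1,\,g)$ respects all constraints of $E(Q_n)$ that are tight at $z_n$. So a small step in this direction stays in $E(Q_n)$. The objective changes at the rate $\lambda_{n,i}(g_i+o(1))$, which is positive for large $n$. This contradicts the optimality of $z_n$.

Let $z$ be a limit point of the $z_n$ in the group. Then $z\in E(Q)$, and the constraints in $I$ and $I'$ are tight at $z$. Hence $z^*-z\in\mathcal C$, and the claim forces $z=z^*$. So these constraints are tight at $z^*$.

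Now consider the linear map
$$\Phi(g_0,g)=\Big(\sum_{i\ge1}g_i,\ (g_i)_{i\in I},\ \big(g_0-(g^\top Q)_o\big)_{o\in I'}\Big).$$
It is injective, since a nonzero vector in its kernel, or the negative of that vector, would contradict the claim. All entries of $\Phi(z_n-z^*)$ have absolute value at most $e_n$. Therefore $\|z_n-z^*\|=O(e_n)$. □

**Proof of Theorem 7.** (a) We work on the event of Proposition 5(b). Since $\omega\sqrt\eta\to0$ as $\eta\to0$, Proposition 4(b) gives $\mathrm{gap}(\pi_n)\to0$. Proposition 4(c) gives $|v_n(x)-v(x)|=O(\sqrt{\eta_n^*})$ at every reachable $x$.

Let $x$ be a reachable choice node. Its children are reachable, so the estimated matrix at $x$ has error $e_n=O(\sqrt{\eta^*_n})$. As $\eta_n^*\to0$, we have $\omega\to\infty$. The weights (6) therefore satisfy $\lambda_1\to0$, $\lambda_{i+1}/\lambda_i\to0$, and $e_n/\lambda_i\to0$ for each $i$. Applying Proposition 6 to $Q_x$ and to $-Q_x^\top$ gives
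$$\|\pi_n(x)-\pi^*(x)\|=O(\sqrt{\eta_n^*}).$$

(b) On the event of Proposition 5(a), we have $\eta_n^*\le\bar\eta:=\min\{1,656D\ell_n^2/n\}$. The function $(2+\ln(1/\eta))\sqrt\eta$ is increasing on $(0,1]$, and $\bar\eta\ge1/n$. So
$$\omega\sqrt{\eta_n^*}\le(2+\ln n)\sqrt{\bar\eta}\le2\ell_n\sqrt{\bar\eta}.$$
By Proposition 4(b), the left side in (b) is at most $(21\tau+8\ell_n)\sqrt{\bar\eta}$.

(c) By Markov's inequality, $t_n$ grows at most polynomially, so $\ell_n=O(\log n)$. Proposition 5(a) and the Borel–Cantelli lemma give $\sqrt{\eta_n^*}=O(\log n/\sqrt n)$ with probability 1. Insert this into the bounds from the proof of (a). □

**Proof of Proposition 8.** For $t<T$, let $\Delta_t$ be the number of steps from $x_t$ until the height first falls below $ht(x_t)$. Its conditional expectation given $x_t$ is at most $K$. The run ends after at most $ht(x_t)$ successive such descents. So $\mathbb E_\pi[T-t\mid x_t]\le K\,ht(x_t)$, and in particular $\mathbb E_\pi T\le K$. Hence
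$$\mathbb E_\pi T^2\le2\,\mathbb E_\pi\sum_{t<T}(T-t)\le2K\,\mathbb E_\pi\sum_{t<T}ht(x_t).$$
The last expectation is at most $dK$. We show that it is also at most $K^2$.

For $t<T$ and $1\le l\le ht(x_t)$, let $s$ be the last time up to $t$ with $ht(x_s)\le l$. The height grows by at most $1$ per step, so $ht(x_s)=l$ and $s\le t<s+\Delta_s$. Different $l$ give different $s$. Counting the pairs $(s,t)$ yields
$$\sum_{t<T}ht(x_t)\le\sum_{s<T}\Delta_s .$$
The right side has expectation at most $K\,\mathbb E_\pi T\le K^2$.

For the second statement, note that the part of the tree from $x$ until the current call returns depends only on the world state and the program point at $x$. There are finitely many such pairs. For each pair that occurs at a reachable node, fix one such node $x$. The expected time to return is then at most $\sup_\pi\mathbb E_\pi T/pr(x)$. Let $K$ be the largest of these numbers. □

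**Proof of Theorem 9.** (a) By Proposition 8, $\tau\le K\sqrt{2\min\{d,K\}}$ and $\rho(t)\le K/t$. So $\ell_n=O(\ln(DKn))$. The gap never exceeds $2K$, and the exceptional event of Theorem 7(b) contributes at most $K/n^2$ to its expectation. The claim now follows from Theorem 7(b).

(b) We use the standard change of measure for bandits, as in [2], with branching processes as arms. Let
$$k=\min\{d-1,\lfloor K/20\rfloor\},\qquad u=\lfloor K/(20k)\rfloor,\qquad q=\lfloor(D-2)/2\rfloor.$$
Then $k\ge\min\{d,K\}/40$, $K/40\le ku\le K/20$, and $q\ge\max\{8,D/3\}$.

*The program.* The agent chooses $i\in\{1,\dots,q\}$ and calls $\mathit{branch}(i,k)$. The procedure $\mathit{branch}(i,l)$ tosses coin $i$. On tails, it returns. On heads, it executes an action with reward $1$ exactly $u$ times, and then, if $l>1$, it calls $\mathit{branch}(i,l-1)$ twice. There are $2q+2\le D$ parameters, and the height is at most $k+1\le d$.

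Let coin $i$ show heads with probability $(1+\theta)/2$, where $0\le\theta\le1/(2k)$. A call then causes at most $\sum_{l<k}(1+\theta)^l\le2k$ procedure instances in expectation. Each instance has at most $u+3\le4u$ steps of its own. So a call lasts at most $8ku$ expected steps. From any node, the current call returns within $4u+16ku\le K$ expected steps. Thus the program is $(K,d)$-bounded.

The expected reward of choice $i$ is $\frac u2\sum_{l=1}^k(1+\theta)^l$. It exceeds that of a fair coin by at least $uk^2\theta/4$.

*The change of measure.* First let all coins be fair. Let $n_i$ be the expected number of runs with choice $i$, and let $y_i$ be the expected probability that the output assigns to $i$. Since $\sum_i(n_i/n+y_i)\le2$, some $i$ has $n_i\le2n/q$ and $y_i\le2/q\le1/4$. Now change only this coin, using
$$\theta=\min\Big\{\frac1{2k},\ \frac14\sqrt{\frac q{nk}}\Big\}.$$
With fair coins, coin $i$ is tossed at most $kn_i$ times in expectation. Each toss contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to the relative entropy of the fair experiment with respect to the changed one. The total is at most $2nk\theta^2/q\le1/8$.

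By Pinsker's inequality, in the changed domain the output assigns expected probability at most $1/2$ to $i$. Its expected gap is therefore at least
$$\frac{uk^2\theta}8=\min\Big\{\frac{uk}{16},\ \frac{uk}{32}\sqrt{\frac{qk}n}\Big\}\ge c\,\Gamma.\qquad\square$$

**Proof of Theorem 10.** The program uses a fair coin and a coin that shows heads with probability $\theta=2^{-s}$, where $s\in(0,1)$. It has two phases.

In the *writing phase*, $\boldsymbol a$ repeatedly chooses among *extend*, *close*, and *stop*. After *extend*, $\boldsymbol o$ chooses a bit, which is pushed on a stack. After *close*, a separator is pushed. The separators divide the bits into blocks. No coin is tossed in this phase.

After *stop*, the *reading phase* pops the blocks one at a time. For each bit, the unknown coin is tossed, and if the bit is $1$, so is the fair coin. Let $X$ (resp., $Y$) be the event that all tosses of the unknown (resp., fair) coin in the block show heads. Before each block, $\boldsymbol a$ bets on $X$, bets on $Y$, or passes. After a bet, there are three cases:

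- If the other event occurs, $\boldsymbol a$ loses and the game is over.
- If only the chosen event occurs, $\boldsymbol a$ wins and the game is over.
- If neither occurs, reading continues.

Reading also continues after a pass. A win gives reward $1$. All other runs, including infinite ones, give reward $0$.

The stack is the call stack: a procedure *write* pushes a symbol $\sigma$ by executing "*write*; $\mathit{read}_\sigma$". Everything else is stored in finitely many flags. For a block with $i$ bits, of which $j$ are ones, $X$ and $Y$ have probabilities $2^{-si}$ and $2^{-j}$.

(a) The values $v^t$ of the games cut at depth $t$ increase to a limit $v^\infty$. Since rewards are nonnegative, $\boldsymbol a$ can guarantee each $v^t$ in the full game. Let $\nu$ be a limit point of optimal policies of $\boldsymbol o$ in the cut games. Then $J^t(\mu,\nu)\le v^\infty$ for all $t$ and $\mu$, and so $J(\mu,\nu)\le v^\infty$. This gives pairs with arbitrarily small gap.

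(b) An opponent who knows $s$ can keep $j=\lfloor si\rfloor$ throughout every block. The probabilities of $X$ and $Y$ are then within a factor $2$ of each other. So every bet wins with at most twice the probability with which it loses. It follows that
$$\inf_\nu J(\mu,\nu)\le2/3\quad\text{for all }\mu\text{ and }s.\tag{13}$$

Next, fix any policy $\nu$, and let $\beta(s,\nu)=\sup_\mu J(\mu,\nu)$. This function is jointly lower semicontinuous, being a supremum of continuous finite-horizon payoffs. We show that $\beta(s,\nu)=1$ for almost every $s$.

Fix integers $c,i\ge1$, and let $\boldsymbol a$ write $2c2^i$ blocks of $i$ bits each. The law of the bits does not depend on $s$. Call a block *close* iff $|j-si|<c$. For $s$ uniform in $(0,1)$, each block is close with probability at most $2c/i$. So, with probability at least $1-4c/i$, at least $c2^i$ blocks are not close.

Let $\boldsymbol a$ pass on the close blocks and bet on the more probable event in all others. Consider such a bet, and let $\gamma\ge2^{-i}$ be the probability of the chosen event. The bet ends the game with probability at least $\gamma$, and it loses with probability at most $2^{-c}\gamma$. So the total probability of a loss is at most $2^{-c}$. The probability that $c2^i$ bets all leave the game undecided is at most $(1-2^{-i})^{c2^i}\le e^{-c}$. Therefore
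$$\int_0^1\beta(s,\nu)\,ds\ge1-4c/i-2^{-c}-e^{-c}.$$
Let $i\to\infty$ and then $c\to\infty$. Since $\beta\le1$, we get $\beta(s,\nu)=1$ for almost every $s$.

Finally, fix the internal randomness of the algorithm. Each output is determined by a finite sequence of observations. So the possible outputs form a countable set that does not depend on $s$. For almost every $s$, all of them satisfy $\beta(s,\nu)=1$. By Fubini's theorem, for almost every $s$, this holds with probability 1 over the internal randomness. By (13), every output then has gap at least $1/3$. The map $s\mapsto2^{-s}$ preserves null sets, which completes the proof. □
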